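\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\langle #1 \rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Question}[Theorem]{Question}
\numberwithin{equation}{section}
\def \proof {\noindent {\bf Proof.}\ \ }
\def \endproof {{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\par\medbreak}}

\begin{document}
\title{On the least possible size of the quadratic empirical process on an ellipsoid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find, up to a factor $1+o(1)$, the infimum of
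$\E\sup_{t\in T}|N^{-1}\sum_{i=1}^N\inr{X_i,t}^2-|t|^2|$ over all isotropic measures, when $T$ is an ellipsoid of large stable rank. The infimum is approached by unconditional measures, and it can be smaller than the gaussian value by a power of the dimension. The lower bound comes from a dimension-free matrix inequality that needs no tail assumption: apart from an error of bounded trace, the edge predicted by the matrix Marchenko-Pastur equation is a lower bound on the largest eigenvalue of a sample covariance matrix, and of any deterministic shift of it.
\end{abstract}

\section{Introduction} \label{sec:intro}
The purpose of this article is to find out how well a matrix with independent, identically distributed rows can preserve the Euclidean norm on a given ellipsoid. For the Euclidean ball, the benchmark is the Bai-Yin Theorem \cite{BY}.

\begin{Theorem}
Consider $N\times n$ matrices whose entries are independent copies of a centered random variable of variance one, with a finite fourth moment. If $n\to\infty$ and $n/N\to\beta\in(0,1]$, then the extreme singular values, divided by $\sqrt N$, tend to $1\pm\sqrt\beta$ almost surely.
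\end{Theorem}

Let $\mu$ be an isotropic measure on $\R^n$, meaning that $\E\inr{X,t}^2=|t|^2$ for every $t$ when $X$ has law $\mu$. Given independent copies $X_1,\dots,X_N$ of $X$, put $\Gamma t=N^{-1/2}(\inr{X_i,t})_{i=1}^N$, and for $T\subset\R^n$ set
$$
{\cal Q}_N(\mu,T)=\E\sup_{t\in T}\Bigl|\frac1N\sum_{i=1}^N\inr{X_i,t}^2-|t|^2\Bigr|
=\E\sup_{t\in T}\bigl||\Gamma t|^2-|t|^2\bigr| .
$$
Mendelson and Paouris \cite{MP} proved two upper estimates on this process. On the ball $B_2^n$ it has the Bai-Yin order $\sqrt{n/N}$ when $\mu$ is unconditional and satisfies a moment and a diameter assumption. On a general symmetric set, if $\mu$ is unconditional and log-concave, it is controlled by the exponential width of the set. Both results say that the measures in some class are not much worse than a model measure. The same is true of \cite{ALPT,Tik}, and of \cite{CT}, where the exact Bai-Yin limits are recovered. We will look in the opposite direction.

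\begin{Question} \label{qu:main}
Fix $T$ and $N$, and let $\mu$ range over all isotropic measures.
\begin{description}
\item{1.} How small can ${\cal Q}_N(\mu,T)$ be?
\item{2.} What do the best measures look like? Is the gaussian measure one of them?
\end{description}
\end{Question}

We answer both parts for ellipsoids,
$$
T=\Bigl\{t\in\R^n:\ \sum_{j=1}^n t_j^2/a_j^2\leq1\Bigr\},\qquad a_1\geq\dots\geq a_n>0 .
$$
If $Y=\diag(a_j)X$, $\Sigma=\E Y\otimes Y=\diag(a_j^2)$ and $\Sigma_N=N^{-1}\sum_{i=1}^NY_i\otimes Y_i$, then
\begin{equation} \label{eq:translate}
{\cal Q}_N(\mu,T)=\E\|\Sigma_N-\Sigma\|\qquad{\rm and}\qquad\sup_{t\in T}|\Gamma t|^2=\|\Sigma_N\| .
\end{equation}
So the question is which distribution with a prescribed covariance has the most accurate sample covariance matrix. The gaussian case is described by a theorem of Koltchinskii and Lounici \cite{KL}; see \cite{Han,Sto} for more precise estimates.

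\begin{Theorem} \label{thm:KL}
If $\mu$ is the standard gaussian measure, then
$$
{\cal Q}_N(\mu,T)\sim a_1\Bigl(\frac1N\sum_ja_j^2\Bigr)^{1/2}+\frac1N\sum_ja_j^2 .
$$
\end{Theorem}

The closest result we know of in which one optimizes over all distributions is due to Mourtada \cite{Mou}. He showed that for every non-degenerate isotropic measure, $\E\tr(\Gamma^*\Gamma)^{-1}\geq Nn/(N-n+1)$, a bound that the gaussian measure almost attains. One might therefore expect the gaussian measure to be extremal in Question \ref{qu:main} too. In general, it is not.

Define $\rho>0$ and $\tau>a_1$ by the equations
\begin{equation} \label{eq:rho}
\sum_{j=1}^n\frac{a_j^2}{\bigl(\sqrt{a_j^2+\rho}-a_j\bigr)^2}=N,
\qquad
\sum_{j=1}^n\frac{a_j^2}{(\tau-a_j)^2}=N,
\end{equation}
and let $r(T)=\sum_ja_j^4/a_1^4$ be the stable rank of $\Sigma$.

\vskip0.3cm
\noindent{\bf Theorem A.} For every $0<\eps<1$ there is a constant $c_1=c_1(\eps)$ such that the following holds for every $n$, every ellipsoid $T\subset\R^n$ and every $N\geq c_1$. The infima are over all isotropic measures on $\R^n$.
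\begin{description}
\item{1.} If $r(T)\geq c_1$, then
$$
(1-\eps)\rho\leq\inf_\mu{\cal Q}_N(\mu,T)\leq(1+\eps)\rho .
$$
\item{2.} With no assumption on $r(T)$,
$$
(1-\eps)\tau^2\leq\inf_\mu\E\sup_{t\in T}|\Gamma t|^2\leq(1+\eps)\tau^2 .
$$
In both parts, the upper bound is satisfied by an unconditional measure.
\item{3.} Assume that $1/\kappa\leq a_j\leq1$ for every $j$, that $1/\kappa\leq n/N\leq\kappa$ and that $n\geq c_2(\eps,\kappa)$. If $X=(x_1,\dots,x_n)$ has an isotropic law $\mu$ and ${\cal Q}_N(\mu,T)\leq(1+\eps)\rho$, then
$$
\E\min_{a\in\R}\sum_{j=1}^n(a_j-a)^2x_j^2\leq c_3(\kappa)\,\eps n .
$$
\end{description}
\vskip0.2cm

The equations \eqref{eq:rho} have a simple reading. By the Bai-Yin Theorem, keeping $|\Gamma t|$ below $(1+d)|t|$ on an $m$-dimensional space takes $m/d^2$ gaussian rows, that is, $d^{-2}$ rows per dimension. On an ellipsoid each axis has its own tolerance $d_j$. Theorem A says that the costs $d_j^{-2}$ add up exactly: one can achieve $N=\sum_jd_j^{-2}$, and no choice of distribution gives a discount. For the ball, $\rho=2\sqrt{n/N}+n/N$ and $\tau=1+\sqrt{n/N}$ are the Bai-Yin values. Some condition on $r(T)$ is needed in the first part, since the process vanishes for $n=1$ and $X=\pm1$.

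It is easy to check that
$$
\rho\sim\Bigl(\frac1N\sum_ja_j^4\Bigr)^{1/2}+\frac1N\sum_ja_j^2 ,
$$
which may be far below the value in Theorem \ref{thm:KL}. For example, let $T$ have $k$ semi-axes of length $1$ and $k^3$ of length $k^{-1/2}$, and let $N=n$. The gaussian measure gives an error of order $n^{-1/6}$, while the optimum is of order $n^{-1/3}$. The third part of Theorem A explains what goes wrong. A nearly optimal measure must spend each row on axes of essentially one length, whereas a gaussian row is spread over all of them.

The upper bounds in Theorem A come from an explicit construction. The difficulty is in the lower bounds, which must have the right constant for every measure, including sparse and heavy tailed ones for which no limiting spectral law is known. They follow from our second result. Below, $\preceq$ is the positive semidefinite order.

\vskip0.3cm
\noindent{\bf Theorem B.} For every $0<\delta<1$ there is a constant $C=C(\delta)$ with the following property. Let $Y$ be any square integrable random vector in $\R^n$, let $\Sigma=\E Y\otimes Y$ and $N\geq\delta^{-2}$, and let $\Delta>0$ satisfy
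$$
\E\|\Sigma_N-\Sigma\|\leq\Delta\qquad{\rm and}\qquad\|\Sigma\|\leq\delta\sqrt N\Delta .
$$
For every symmetric matrix $B$ there are a positive definite matrix $G$, a positive semidefinite matrix $E$ and a Borel set $U\subset\R^n$ such that
$$
\|G\|\leq\frac1{\delta\Delta},\qquad\tr E+\E|Y|^2\one_{\{Y\notin U\}}\leq C\Delta,\qquad\inr{Gy,y}<N\ \ {\rm on}\ U,
$$
and
\begin{equation} \label{eq:B}
B+G^{-1}+\E\Bigl[\one_{\{Y\in U\}}\frac{Y\otimes Y}{1-\inr{GY,Y}/N}\Bigr]
\preceq\bigl(\E\lmax(B+\Sigma_N)+23\delta\Delta\bigr)I+E .
\end{equation}
\vskip0.2cm

To see what Theorem B means, note that equating the left-hand side of \eqref{eq:B} to $zI$, with $U=\R^n$, gives the matrix Marchenko-Pastur (or Dyson) equation. This is the equation one expects for the resolvent of $B+\Sigma_N$ if the summands behave like free variables. Minimizing the top eigenvalue of the left-hand side over $G$ is the analogue of Lehner's formula \cite{Leh} for the edge of the free model. The results of \cite{BBvH,BCSvH,BvH} show that a random matrix is close to a free model when certain parameters are small compared with a negative power of $\log n$. Theorem B says that for rank one summands, one half of the comparison survives with no such assumption and no dependence on $n$. In this it resembles the Alon-Boppana and Greenberg theorems, which compare an arbitrary large graph with its universal cover (see \cite{HLW}). The restriction on the rank matters: a random signed sum of $N$ anticommuting symmetric involutions has norm $\sqrt N$, half of the free prediction. No free probability is used below.

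Our starting point is the combination of the Sherman-Morrison formula with Jensen's inequality, which was applied to the trace of the resolvent by Yaskov \cite{Yas} and Mourtada \cite{Mou}. For a general ellipsoid the trace is not enough. One needs an inequality between matrices, and for that we remove two sample points rather than one. The interaction of two points turns out to be a power series, with positive coefficients, in a positive semidefinite kernel. It need not be small, but it has a sign, and may be discarded.

Two matters are left open. We do not obtain a good dependence of $c_1$ on $\eps$, and we do not determine the optimum for the lower deviation $\sup_{t\in T}(|t|^2-|\Gamma t|^2)$ taken alone.

Section \ref{sec:pre} collects the facts we quote. In Section \ref{sec:local} we construct a slowly varying weight on the space of samples, supported where the resolvent is bounded. Section \ref{sec:res} contains the positivity argument and a version of Theorem B for samples of Poisson size. In Section \ref{sec:ell} we turn to ellipsoids, construct the extremal measures and prove Theorems A and B.

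\section{Preliminaries} \label{sec:pre}
We write $|\cdot|$ for the Euclidean norm of a vector or a tensor and for the cardinality of a set, and $\|\cdot\|$ for the operator norm. The tensor $x\otimes y$ is identified with the matrix $xy^*$. The letter $c$ stands for an absolute constant. In Sections \ref{sec:local} and \ref{sec:res}, $C$ stands for a constant that depends only on $\delta$. Both may vary between occurrences. The notation $\sim$ (resp.\ $\sim_\kappa$) means equivalence up to absolute constants (resp.\ constants depending on $\kappa$).

Let $\nu$ be a finite measure on $\R^n$, and let $\omega$ be a Poisson process with intensity $\nu$, viewed as a finite multiset. For a function $F$ of $\omega$, let $F^x$ and $F^{xy}$ be its values after the point $x$, or the two points $x,y$, are added to $\omega$. Put $D_xF=F^x-F$, and let $D^m$ be the iterated difference, so that $D^2_{xy}F=F^{xy}-F^x-F^y+F$. We need three standard facts \cite[Chapters 4, 18 and 20]{LP}.

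The first is the Mecke formula. For integrable summands,
\begin{equation} \label{eq:mecke}
\E\sum_{x\in\omega}F(x)=\int\E F^x(x)\,d\nu,\qquad
\E\sum_{x\neq y\in\omega}F(x,y)=\iint\E F^{xy}(x,y)\,d\nu\,d\nu ,
\end{equation}
where $F$ also depends on $\omega$, and the second sum runs over ordered pairs of distinct members of the multiset. The second is the Fock space identity: if $F$ is square integrable, then
\begin{equation} \label{eq:fock}
\E F^2=(\E F)^2+\sum_{m\geq1}\frac1{m!}\|\E D^mF\|^2_{L_2(\nu^m)} .
\end{equation}
For the third, fix $0<s<1$. Form $\omega'$ by keeping each point of $\omega$ with probability $s$ and adding an independent Poisson process with intensity $(1-s)\nu$. If $\tilde F(\omega)=\E(F(\omega')\,|\,\omega)$, then
\begin{equation} \label{eq:mehler}
\E D^m\tilde F=s^m\,\E D^mF\qquad{\rm for\ every}\ m\geq0 .
\end{equation}

We will also use the Hoffmann-J{\o}rgensen inequality \cite[Theorem 6.20]{LT}: for independent, centered random vectors $\xi_l$ in a normed space,
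\begin{equation} \label{eq:HJ}
\Bigl(\E\Bigl\|\sum_l\xi_l\Bigr\|^2\Bigr)^{1/2}\leq c\,\E\Bigl\|\sum_l\xi_l\Bigr\|+c\bigl(\E\max_l\|\xi_l\|^2\bigr)^{1/2} .
\end{equation}

Finally, let ${\cal G}$ be a $k\times m$ standard gaussian matrix and let $S$ be a diagonal $m\times m$ matrix. The inequalities of Chevet and Gordon (see \cite[Section 3.3]{LT} and \cite{DS}) give
\begin{equation} \label{eq:gordon}
\E\|{\cal G}S\|\leq\sqrt k\,\|S\|+(\tr S^2)^{1/2},\qquad\E\min_{|t|=1}|{\cal G}t|\geq\sqrt k-\sqrt m .
\end{equation}
By the gaussian Poincar\'e inequality, the variances of these two random variables are at most $\|S\|^2$ and $1$ respectively.

\section{Localization of the sample} \label{sec:local}
In this section and the next, $\nu$ is a finite measure with $\int|x|^2d\nu<\infty$, and
$$
A=\sum_{x\in\omega}x\otimes x,\qquad\Lambda=\E A=\int x\otimes x\,d\nu,\qquad W=A-\Lambda .
$$
We fix $0<\delta<1$ and a symmetric matrix $B$, and assume that
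\begin{equation} \label{eq:normal}
\E\|W\|\leq1\qquad{\rm and}\qquad\E\lmax(B+W)\leq0 .
\end{equation}
No constant will depend on $n$, on $B$ or on the total mass of $\nu$. We first show that long vectors may be ignored.

\begin{Lemma} \label{lem:trunc}
Under \eqref{eq:normal}, $\int_{|x|>2}|x|^2d\nu\leq4$, and the restriction of $\nu$ to $2B_2^n$ also satisfies \eqref{eq:normal}. If $\nu$ is supported in $2B_2^n$, then for an absolute constant $\sigma$,
\begin{equation} \label{eq:sigma}
\E\|W\|^2\leq\sigma^2\qquad{\rm and}\qquad\int|x|^2\,x\otimes x\,d\nu\preceq\sigma^2I .
\end{equation}
\end{Lemma}

\proof
If $\nu'\leq\nu$, then $W$ is distributed as the matrix associated with $\nu'$ plus an independent centered matrix. By Jensen's inequality, $\nu'$ satisfies \eqref{eq:normal}.

Give the points of $\omega$ independent random signs $\eps_x$. Then $\sum_x\eps_x\,x\otimes x$ is the difference of two centered matrices associated with $\nu/2$. Thus $\xi=\max_{x\in\omega}|x|^2$ (with $\xi=0$ if $\omega$ is empty) satisfies
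$\E\xi\leq\E\|\sum_x\eps_x\,x\otimes x\|\leq2$.
For $u\geq4$ we get $1-\exp(-\nu(|x|^2>u))=Pr(\xi>u)\leq1/2$, and so $\nu(|x|^2>u)\leq2Pr(\xi>u)$. Integrating, $\int_{|x|>2}|x|^2d\nu\leq2\E\xi\leq4$.

Now let $\nu$ be supported in $2B_2^n$. Write $\omega$ as a union of $m$ independent processes $\omega_l$ with intensity $\nu/m$. The corresponding centered matrices have norms at most $4|\omega_l|+4\nu(\R^n)/m$, and
$$
\E\max_l|\omega_l|^2\leq1+m\,\E|\omega_1|^2\one_{\{|\omega_1|\geq2\}}\to1\qquad{\rm as}\ m\to\infty .
$$
Hence \eqref{eq:HJ} gives the first part of \eqref{eq:sigma}. The second follows because the integral equals $\E W^2$.
\endproof

Until Theorem \ref{thm:poisson}, assume that $\nu$ is supported in $2B_2^n$. We record two consequences of \eqref{eq:sigma}. If $K$ is an orthogonal projection of rank $k$, then
\begin{equation} \label{eq:rank}
\int|Kx|^2|x|^2d\nu\leq\sigma^2k .
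\end{equation}
And for any square integrable function $\varphi$ with values in a Euclidean space,
\begin{equation} \label{eq:tensor}
\Bigl|\int|x|\,x\otimes\varphi(x)\,d\nu\Bigr|^2\leq\sigma^2\int|\varphi|^2d\nu .
\end{equation}
Indeed, for scalar $\varphi$ one pairs the integral with a unit vector and applies the Cauchy-Schwarz inequality. The general case follows by summing over the coordinates of $\varphi$.

We would like to work with the resolvent of $B+W$ at a point slightly to the right of $0$. However, $\lmax(B+W)$ need not be concentrated, and conditioning on it being small would destroy \eqref{eq:mecke}. The next lemma provides a substitute for conditioning. Set
$$
P=4\delta I-B-W .
$$

\begin{Lemma} \label{lem:cutoff}
There is a function $\chi$ of $\omega$ such that $0\leq\chi\leq C$, $\E\chi=1$, $P\succeq\delta I$ whenever $\chi>0$, and
\begin{equation} \label{eq:cutoff}
\E\|D\chi\|^2_{L_2(\nu)}+\E\|D^2\chi\|_{L_2(\nu^2)}\leq C .
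\end{equation}
\end{Lemma}

\proof
Let $F=\lmax(B+W)+\delta\|W\|$. Then $\E F\leq\delta$, and $\Var F\leq4\sigma^2$ because $|F-\lmax(B)|\leq2\|W\|$. Define $\tilde F$ as in \eqref{eq:mehler}, with $s=1/(1+\delta)$. Since $\E(W(\omega')|\omega)=sW$ and $1-s=\delta s$, Jensen's inequality shows that for every configuration,
\begin{equation} \label{eq:major}
\tilde F\geq\lmax(B+sW)+\delta s\|W\|\geq\lmax(B+W) .
\end{equation}
By \eqref{eq:fock} and \eqref{eq:mehler}, $\E\tilde F\leq\delta$, $\Var\tilde F\leq4\sigma^2$, and for $j=1,2$,
$$
\E\|D^j\tilde F\|^2_{L_2(\nu^j)}=\sum_{m\geq j}\frac{s^{2m}}{(m-j)!}\|\E D^mF\|^2_{L_2(\nu^m)}\leq\max_m\bigl(m^2s^{2m}\bigr)\Var F\leq C .
$$
Fix a smooth $f:\R\to[0,1]$ that equals $1$ on $(-\infty,2\delta]$ and vanishes on $[3\delta,\infty)$. By Cantelli's inequality, $\E f(\tilde F)\geq\delta^2/(\delta^2+4\sigma^2)$. Put $\chi=f(\tilde F)/\E f(\tilde F)$. If $\chi>0$ then $P\succeq\delta I$ by \eqref{eq:major}. Finally,
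$$
|D_x\chi|\leq C|D_x\tilde F|,\qquad|D^2_{xy}\chi|\leq C|D^2_{xy}\tilde F|+C|D_x\tilde F|\,|D_y\tilde F| ,
$$
and \eqref{eq:cutoff} follows.
\endproof

\section{Resolvents of Poisson samples} \label{sec:res}
Let $R=P^{-1}$ if $P\succeq\delta I$, and let $R=0$ otherwise. Thus $0\preceq R\preceq\delta^{-1}I$. Define the deterministic matrices
$$
\bar R=\E\chi R,\qquad H=\bar R^{-1},\qquad L=4\delta I-B-H ,
$$
noting that $\bar R$ is positive definite, and put $V=H-P=W-L$. Our aim is a lower bound on $L$. The first step is to express $L$ through a quadratic function of the sample.

\begin{Lemma} \label{lem:L}
$\E\chi VRV=L-\E\chi W$, and $\|L\|\leq C$.
\end{Lemma}

\proof
When $\chi>0$ we have $RV=RH-I$, and therefore $\E\chi RV=0$. Since $V=H-P$,
$$
\E\chi VRV=H\,\E\chi RV-\E\chi V=L-\E\chi W .
$$
Also, since $W=V+L$, we have $\E\chi WRW=\E\chi VRV+L\bar RL$. Hence $0\preceq L-\E\chi W\preceq\E\chi WRW$, and the bound on $L$ follows from \eqref{eq:sigma}.
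\endproof

Next, we describe the effect of adding points $x,y\in2B_2^n$. Set
$$
M=1+4/\delta,\qquad Q_x=\inr{Rx,x},\qquad h_x=\frac1{\max\{1-Q_x,1/M\}} .
$$
Then $1\leq h_x\leq M$ and $h_x-1\leq MQ_x\leq C|x|^2$. If $P^x=P-x\otimes x\succeq\delta I$, which is the case when $\chi^x>0$, then $P\succeq\delta I$ as well. The Sherman-Morrison formula gives $(1-Q_x)^{-1}=1+\inr{R^xx,x}\leq M$, and so
\begin{equation} \label{eq:one}
Q_x\leq1-1/M,\qquad R^xx=h_xRx,\qquad\inr{R^xx,x}=\frac{Q_x}{1-Q_x} .
\end{equation}

If $\chi^{xy}>0$, then \eqref{eq:one} holds for both $x$ and $y$. Let ${\cal M}$ be the $2\times2$ Gram matrix of $x,y$ with respect to $R$. By the Woodbury formula, their Gram matrix with respect to $R^{xy}$ is $(I-{\cal M})^{-1}-I$. Put $u=h_xh_y\inr{Rx,y}^2$. The first diagonal entry shows that $1\leq h_x/(1-u)\leq M$, so $0\leq u\leq1-1/M$. The off-diagonal entry is
\begin{equation} \label{eq:two}
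\inr{R^{xy}x,y}=\frac{h_xh_y\inr{Rx,y}}{1-u}=\sum_{j\geq0}(h_xh_y)^{j+1}\inr{Rx,y}^{2j+1} .
\end{equation}
By Schur's product theorem, each term of this series is a positive semidefinite kernel. This is what drives the following lemma, which is the main step in the proof.

\begin{Lemma} \label{lem:positive}
For every orthogonal projection $K$ of rank $k$,
$$
\E\chi\tr(KVRV)\geq\int|Kx|^2\,\E\bigl[\chi^x\inr{R^xx,x}\bigr]d\nu-\delta k-C\sqrt k .
$$
\end{Lemma}

\proof
Write $V=A-L'$ with $L'=L+\Lambda$. Then
\begin{align*}
\tr(KVRV)={}&\sum_{x\in\omega}|Kx|^2\inr{Rx,x}+\sum_{x\neq y\in\omega}\inr{Kx,y}\inr{Rx,y}\\
&-2\sum_{x\in\omega}\inr{Kx,L'Rx}+\tr(KL'RL') .
\end{align*}
Multiply by $\chi$ and apply \eqref{eq:mecke}. The first sum produces the integral in the statement. By \eqref{eq:one}, the other terms produce
$$
{\cal O}=\E\Bigl[\iint\chi^{xy}\inr{Kx,y}\inr{R^{xy}x,y}\,d\nu\,d\nu-2\int\chi^xh_x\inr{Kx,L'Rx}\,d\nu+\chi\tr(KL'RL')\Bigr] ,
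$$
and we have to show that ${\cal O}\geq-\delta k-C\sqrt k$.

\smallskip
{\it Step 1: truncating the series.} When $\chi^{xy}>0$, the terms of \eqref{eq:two} with $j>m\geq1$ have a total absolute value of at most
$$
Mh_xh_y|\inr{Rx,y}|\,u^{m+1}\leq C(1-1/M)^{m-1}\inr{Rx,y}^4 ,
$$
with $C$ independent of $m$. By \eqref{eq:sigma}, $\int\inr{Rx,y}^4d\nu(y)\leq\sigma^2|Rx|^4\leq C|x|^2$. Since $2|\inr{Kx,y}|\leq|Kx|^2+|Ky|^2$, \eqref{eq:rank} gives
$$
\iint|\inr{Kx,y}|\inr{Rx,y}^4d\nu\,d\nu\leq Ck .
$$
Recalling that $\chi\leq C$, we may fix $m=m(\delta)$ so that deleting the terms with $j>m$ changes ${\cal O}$ by at most $\delta k$.

\smallskip
{\it Step 2: completing the square.} Fix $\omega$. In the Euclidean space $\bigoplus_{j=0}^m(\R^n)^{\otimes(2j+2)}$, consider
$$
\Phi(x)=\Bigl(h_x^{j+1}\,Kx\otimes(R^{1/2}x)^{\otimes(2j+1)}\Bigr)_{j=0}^m,\qquad\Phi_*=(KL'R^{1/2},0,\dots,0) .
$$
After Step 1, the expression inside the expectation in ${\cal O}$ is
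$$
\iint\chi^{xy}\inr{\Phi(x),\Phi(y)}\,d\nu\,d\nu-2\int\chi^x\inr{\Phi(x),\Phi_*}\,d\nu+\chi|\Phi_*|^2 .
$$
Define an operator $J$ on $L_2(\nu)$ by $Jf=\int f\Phi\,d\nu$, and put $\Psi=\int\Phi\,d\nu-\Phi_*$. Substituting $\chi^x=\chi+D_x\chi$ and $\chi^{xy}=\chi+D_x\chi+D_y\chi+D^2_{xy}\chi$, the expression becomes
\begin{equation} \label{eq:square}
\chi|\Psi|^2+2\inr{J(D\chi),\Psi}+\iint D^2_{xy}\chi\,\inr{\Phi(x),\Phi(y)}\,d\nu\,d\nu .
\end{equation}

\smallskip
{\it Step 3: the error terms.} We claim that for every $\omega$,
\begin{equation} \label{eq:claims}
\|J\|\leq C,\qquad|\Psi|\leq C\sqrt k,\qquad\iint\inr{\Phi(x),\Phi(y)}^2d\nu\,d\nu\leq Ck .
\end{equation}
Up to a permutation of the tensor factors, the $j$-th component of $\Phi(x)$ has the form $|x|\,R^{1/2}x\otimes\varphi_j(x)$, where $|\varphi_j(x)|\leq C|Kx|\,|x|^{2j-1}\leq C$ and $\varphi_j(0)=0$. Applying \eqref{eq:tensor} to $f\varphi_j$ gives $\|J\|\leq C$.

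For $j\geq1$ we have $|\varphi_j(x)|\leq C|Kx|\,|x|$. By \eqref{eq:tensor} and \eqref{eq:rank}, the $j$-th component of $\Psi$ has norm at most $C\sqrt k$. The component with $j=0$ is
$$
K\Bigl(\int(h_x-1)\,x\otimes x\,d\nu-L\Bigr)R^{1/2} .
$$
This matrix has rank at most $k$, and its operator norm is at most $C$ by \eqref{eq:sigma} and Lemma \ref{lem:L}. Thus $|\Psi|\leq C\sqrt k$.

Lastly, $\inr{\Phi(x),\Phi(y)}$ is the kernel of $J^*J$, so the double integral in \eqref{eq:claims} is at most $\|J\|^2\int|\Phi|^2d\nu$. As $|\Phi(x)|\leq C|Kx|\,|x|$, \eqref{eq:rank} completes the proof of \eqref{eq:claims}.

The first term in \eqref{eq:square} is nonnegative. By \eqref{eq:claims}, the sum of the other two is at least $-C\sqrt k\,(\|D\chi\|_{L_2(\nu)}+\|D^2\chi\|_{L_2(\nu^2)})$. It remains to take expectations and use \eqref{eq:cutoff}.
\endproof

We can now prove the Poisson version of Theorem B. Here no assumption is made on the support of $\nu$.

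\begin{Theorem} \label{thm:poisson}
Under \eqref{eq:normal}, there are a positive definite $G\preceq\delta^{-1}I$, a matrix $E\succeq0$ and a Borel set $U$ such that $\tr E+\int_{U^c}|x|^2d\nu\leq C$, $q(x)=\inr{Gx,x}<1$ on $U$, and
$$
B+G^{-1}+\int_U\frac{q(x)}{1-q(x)}\,x\otimes x\,d\nu\preceq7\delta I+E .
$$
\end{Theorem}

\proof
The set $U$ will be contained in $2B_2^n$, so by Lemma \ref{lem:trunc} we may assume that $\nu$ is supported in that ball. Put
$$
G=(H+\delta I)^{-1}\preceq\bar R,\qquad U=\{x\in2B_2^n:\ \inr{\bar Rx,x}\leq1\} .
$$
If $x\in2B_2^n\setminus U$, then $\E\chi Q_x>1$, while $\chi^x(Q_x-1+1/M)\leq0$ by \eqref{eq:one}. Hence
$$
1/M\leq\E(\chi-\chi^x)(Q_x-1+1/M)\leq C\,\E|D_x\chi| .
$$
By \eqref{eq:cutoff}, $\nu(U^c)\leq C$, and so $\int_{U^c}|x|^2d\nu\leq C$.

If $x\in U$, then $x\otimes x\preceq H$ and $x\otimes x\preceq4I$, which implies that $q(x)\leq(1+\delta/4)^{-1}$. Therefore $\gamma=\gamma(x)=q(x)/(1-q(x))$ is at most $C|x|^2$. The tangent to the convex function $Q\mapsto Q/(1-Q)$ at $q(x)$ is the increasing affine function
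$$
\ell_x(Q)=(1+\gamma)^2Q-\gamma^2 ,
$$
and $|\ell_x(Q_x)|\leq C|x|^2$. Using \eqref{eq:one} and $\E\chi Q_x=\inr{\bar Rx,x}\geq q(x)$,
$$
\E\chi^x\inr{R^xx,x}\geq\E\chi^x\ell_x(Q_x)\geq\E\chi\ell_x(Q_x)-C|x|^2\E|D_x\chi|\geq\gamma(x)-C|x|^2\E|D_x\chi| .
$$

Let $K$ be an orthogonal projection of rank $k$. By the Cauchy-Schwarz inequality, \eqref{eq:rank} and Lemma \ref{lem:cutoff},
$$
\int|Kx|^2|x|^2\,\E|D_x\chi|\,d\nu\leq C\sqrt k,\qquad|\E\chi\tr(KW)|\leq C\Bigl(\int|Kx|^4d\nu\Bigr)^{1/2}\leq C\sqrt k .
$$
The integrand in Lemma \ref{lem:positive} is nonnegative, so the integral may be restricted to $U$. Together with Lemma \ref{lem:L}, this shows that the matrix $\Xi=\int_U\gamma(x)\,x\otimes x\,d\nu-L$ satisfies
$$
\tr(K\Xi)\leq\delta k+C\sqrt k .
$$
Let $E$ be the positive part of $\Xi-2\delta I$, and let $K$ be the projection onto its range. Then $\tr E\leq C\sqrt k-\delta k\leq C^2/(4\delta)$, and $\Xi\preceq2\delta I+E$. Since $-L=B+G^{-1}-5\delta I$, this is the required inequality.
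\endproof

\section{Estimates on ellipsoids and the choice of measure} \label{sec:ell}
Let $d_1,\dots,d_n>0$. We will show that $\sum_jd_j^{-2}$ rows are both necessary and sufficient to meet the tolerance $d_j$ along the $j$-th axis, for all $j$ at once.

\subsection{Arbitrary measures}
The following deterministic lemma removes the distribution from \eqref{eq:B}. Let $b_j=(1+d_j)a_j$, and set
\begin{equation} \label{eq:weights}
w_j^2=\frac1{a_j^2d_j^3(1+d_j)}\leq\frac{2d_j^{-2}}{b_j^2-a_j^2},\qquad S=\diag(w_j),\qquad S'=\diag(w_jd_j) .
\end{equation}
For vectors $u,v$, let $\Theta(u,v)=|u|\,|v|-\inr{u,v}\geq0$.

\begin{Lemma} \label{lem:cost}
Let $\E Y\otimes Y=\diag(a_j^2)$. Assume that $G$ is positive definite, that $E\succeq0$, that $q(y)=\inr{Gy,y}/N<1$ on $U$, and that
\begin{equation} \label{eq:feasible}
G^{-1}+\E\Bigl[\one_{\{Y\in U\}}\frac{Y\otimes Y}{1-q(Y)}\Bigr]\preceq\diag(b_j^2)+E .
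\end{equation}
If $\alpha=\tr E+\E|Y|^2\one_{\{Y\notin U\}}$, then
$$
\sum_jd_j^{-2}+{\cal D}\leq N+2\alpha\bigl(\|G\|+\|S\|^2\bigr) ,
$$
where
${\cal D}=\E|G^{1/2}Y-S'Y|^2+2\E\one_{\{Y\in U\}}\Theta(SY,G^{1/2}Y)\geq0$.
\end{Lemma}

\proof
For $y\in U$ we have $|G^{1/2}y|^2=Nq(y)$. By the Cauchy-Schwarz inequality with weights $1-q(y)$ and $q(y)$,
$$
|(S+G^{1/2})y|^2+2\Theta(Sy,G^{1/2}y)=\bigl(|Sy|+|G^{1/2}y|\bigr)^2\leq\frac{|Sy|^2}{1-q(y)}+N .
$$
Integrate this over $\{Y\in U\}$, and bound the right-hand side by taking the trace of \eqref{eq:feasible} against $S^2$. Outside $U$, use $|(S+G^{1/2})y|^2\leq2(\|S\|^2+\|G\|)|y|^2$. The result is
\begin{align*}
\sum_j\Bigl(w_j^2\inr{G^{-1}e_j,e_j}+a_j^2|(w_jI+G^{1/2})e_j|^2-w_j^2b_j^2\Bigr)&\\
+\,2\E\one_{\{Y\in U\}}\Theta(SY,G^{1/2}Y)&\leq N+2\alpha\bigl(\|G\|+\|S\|^2\bigr) .
\end{align*}
For every $g>0$,
$$
\frac{w_j^2}{g^2}+a_j^2(w_j+g)^2-w_j^2b_j^2\geq d_j^{-2}+a_j^2(g-w_jd_j)^2 .
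$$
Indeed, the difference of the two sides is convex in $g$ and vanishes at $g=w_jd_j$, and by the choice of $w_j$ so does its derivative. Integrating against the spectral measure of $G^{1/2}$ at $e_j$, we see that the $j$-th summand above is at least $d_j^{-2}+a_j^2|(G^{1/2}-S')e_j|^2$. To conclude, note that $\sum_ja_j^2|(G^{1/2}-S')e_j|^2=\E|G^{1/2}Y-S'Y|^2$.
\endproof

\subsection{Unconditional measures}
For ${\cal D}$ to vanish, $SY$ and $S'Y$ have to be parallel, that is, $d_j$ has to be constant on the support of $Y$. This suggests a form of stratified sampling: group the axes according to $d_j$, choose a group at random, and take a gaussian vector on that group. A mixture of this kind, with two equal groups, was used by Adamczak \cite{Ada} for a different purpose (see also \cite{Yas}).

\begin{Theorem} \label{thm:construct}
Let $0<\eta\leq1/2$ and assume that $\sum_jd_j^{-2}\leq N$. There are an isotropic, unconditional measure $\mu$ and a random variable $\theta\geq1$ such that for every $t\in\R^n$,
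\begin{equation} \label{eq:construct}
\bigl||\Gamma t|^2-|t|^2\bigr|\leq\theta^2\sum_j(2d_j+d_j^2)t_j^2 ,
\end{equation}
and
$$
(\E\theta^2)^{1/2}\leq1+3\eta+\frac c{\eta^2}\Bigl(\frac{1+\max_jd_j^{-2}}N\Bigr)^{1/2} .
$$
\end{Theorem}

\proof
Put $u_0=1$ and $u_l=(1+\eta)^{l-1}\min_jd_j$ for $l\geq1$. Partition the coordinates into the sets
$$
I_0=\{j:d_j\geq1/\eta\},\qquad I_l=\{j\notin I_0:\ u_l\leq d_j<(1+\eta)u_l\},\quad l\geq1,
$$
some of which are empty, and let $m_l=\sum_{j\in I_l}d_j^{-2}$. Since $\sum_lm_l\leq N$, there is a probability vector $(p_l)_{l\geq0}$ with
$$
p_l\geq(1-\eta)\frac{m_l}N+\frac\eta{(l+1)(l+2)} .
$$
To sample from $\mu$, choose $l$ with probability $p_l$, and take $p_l^{-1/2}$ times a standard gaussian vector in $\R^{I_l}$. This measure is isotropic and unconditional.

The matrix $\Gamma^*\Gamma$ is block diagonal, so it suffices to verify \eqref{eq:construct} on each $\R^{I_l}$. Let $N_l$ be the number of rows for which $l$ was chosen. Then $\E(\sqrt{N_l}-\sqrt{Np_l})^2\leq\Var(N_l)/(Np_l)\leq1$. For $t\in\R^{I_l}$ we have $|\Gamma t|=|{\cal G}_lt|/\sqrt{Np_l}$, where, given $N_l$, ${\cal G}_l$ is an $N_l\times|I_l|$ standard gaussian matrix. By \eqref{eq:gordon} and the variance bounds that follow it, there are random variables $\zeta_l\geq0$ with $\E\zeta_l^2\leq c$ for which
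\begin{align*}
\bigl||\Gamma t|-|t|\bigr|&\leq\frac{\sqrt{|I_l|}+\zeta_l}{\sqrt{Np_l}}\,|t|&&{\rm if}\ l\geq1\ {\rm and}\ t\in\R^{I_l},\\
|\Gamma t|&\leq\Bigl(\eta+\frac{\sqrt{m_0}+\zeta_0}{\sqrt{Np_0}}\Bigr)\Bigl(\sum_jd_j^2t_j^2\Bigr)^{1/2}&&{\rm if}\ t\in\R^{I_0} .
\end{align*}
Set
$$
\theta=\frac{1+\eta}{\sqrt{1-\eta}}+\Bigl(\sum_{l\geq0}\frac{\zeta_l^2}{u_l^2Np_l}\Bigr)^{1/2} .
$$
For $l\geq1$ we have $|I_l|\leq(1+\eta)^2u_l^2m_l$. Hence $||\Gamma t|-|t||\leq\theta u_l|t|$ on $\R^{I_l}$, which implies \eqref{eq:construct} there. On $\R^{I_0}$, both $|\Gamma t|^2$ and $|t|^2$ are at most $\theta^2\sum_jd_j^2t_j^2$, so \eqref{eq:construct} holds there as well.

Finally, $(1+\eta)/\sqrt{1-\eta}\leq1+3\eta$, and
$$
\sum_{l\geq0}\frac1{u_l^2p_l}\leq\frac1\eta\sum_{l\geq0}\frac{(l+1)(l+2)}{u_l^2}\leq\frac c{\eta^4}\bigl(1+\max_jd_j^{-2}\bigr) .
$$
\endproof

\subsection{Proofs of Theorems A and B}
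\noindent{\bf Proof of Theorem B.}
By homogeneity we may take $\Delta=1/3$. Let $\lambda=\E\lmax(B+\Sigma_N)$, and for $m\geq0$ put $W_m=N^{-1}\sum_{i\leq m}(Y_i\otimes Y_i-\Sigma)$. If $m\leq N$ then $W_m=\E(W_N|W_m)$, and if $m>N$ then $(N/m)W_m=\E(W_N|W_m)$. By Jensen's inequality and the triangle inequality, for every $m$,
$$
\E\|W_m\|\leq\Delta+\Bigl|\frac mN-1\Bigr|\Delta,\qquad\E\lmax(B+\Sigma+W_m)\leq\lambda+\Bigl|\frac mN-1\Bigr|\Delta .
$$
Let $\nu$ be $N$ times the law of $Y/\sqrt N$. The associated matrix $W$ is distributed as $W_{\cal N}+({\cal N}/N-1)\Sigma$, where ${\cal N}$ is an independent Poisson variable with mean $N$. Since $\E|{\cal N}/N-1|\leq N^{-1/2}\leq\delta$ and $\|\Sigma\|\leq\delta\sqrt N\Delta$,
$$
\E\|W\|\leq(1+2\delta)\Delta\leq1,\qquad\E\lmax(B+\Sigma+W)\leq\lambda+2\delta\Delta .
$$
Thus Theorem \ref{thm:poisson} applies with $B+\Sigma-(\lambda+2\delta\Delta)I$ in place of $B$. Observe that $7\delta=21\delta\Delta$, and that
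$$
\Sigma+\int_U\frac q{1-q}\,x\otimes x\,d\nu\succeq\int_U\frac{x\otimes x}{1-q}\,d\nu .
$$
Replacing $U$ by $\sqrt NU$, we obtain \eqref{eq:B} and the other assertions.
\endproof

\noindent{\bf Proof of Theorem A.}
For $s>0$, let $d_j(s)=\sqrt{1+s/a_j^2}-1$, which corresponds to $b_j^2=a_j^2+s$. Then
$$
d_j(s)^{-2}=\frac{a_j^4}{s^2}\Bigl(\sqrt{1+s/a_j^2}+1\Bigr)^2 .
$$
Put $\psi(s)=\sum_jd_j(s)^{-2}$, so that $\psi(\rho)=N$. The formula shows that $s\psi(s)$ is decreasing, that $s^2\psi(s)$ is increasing, and that
\begin{equation} \label{eq:psi}
\max_jd_j(s)^{-2}\leq\frac{\psi(s)}{r(T)},\qquad\rho\geq2a_1^2\sqrt{\frac{r(T)}N} .
\end{equation}

{\it The upper bounds.} For the first part, apply Theorem \ref{thm:construct} with $d_j=d_j(\rho)$. On $T$, the right-hand side of \eqref{eq:construct} is at most $\theta^2\rho$, and $\max_jd_j^{-2}\leq N/r(T)$. For the second part, apply it with $d_j=(1+\eta)\tau/a_j-1$. Then $d_j\geq\eta$, $\sum_jd_j^{-2}\leq N$, and on $T$,
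$$
|\Gamma t|^2\leq\theta^2\sum_j(1+d_j)^2t_j^2\leq\theta^2(1+\eta)^2\tau^2 .
$$
In both cases, take $\eta$ to be a small multiple of $\eps$, and then $c_1$ large enough.

\smallskip
{\it The lower bounds.} We use the notation of \eqref{eq:translate}, and $C$ now depends only on $\eps$.

Suppose that ${\cal Q}_N(\mu,T)\leq(1-\eps)\rho$. Apply Theorem B with $B=-\Sigma$, $\Delta=\rho$ and $\delta=\eps/46$. By \eqref{eq:psi}, its assumptions hold once $c_1\geq\delta^{-2}$. We obtain \eqref{eq:feasible} with $b_j^2=a_j^2+s$, where $s=(1-\eps/2)\rho$, and with $\alpha\leq C\rho$ and $\|G\|\leq C/\rho$. By Lemma \ref{lem:cost}, \eqref{eq:weights} and \eqref{eq:psi},
$$
\psi(s)\leq N+C+C\,\frac{\psi(s)}{r(T)} .
$$
On the other hand, $\psi(s)\geq N/(1-\eps/2)$. This is a contradiction when $c_1$ is large.

Next, suppose that $\E\|\Sigma_N\|\leq(1-\eps)\tau^2$. Then $a_1^2\leq(1-\eps)\tau^2$ by Jensen's inequality. Apply Theorem B with $B=0$, $\Delta=2\tau^2$ and $\delta=\eps/92$. We obtain \eqref{eq:feasible} with every $b_j$ equal to $b=\tau\sqrt{1-\eps/2}$. Here $d_j\geq\eps/5$ and $b^2-a_j^2\geq\eps\tau^2/2$, so $\|S\|^2\leq C/\tau^2$. Since $b-a_j\leq(b/\tau)(\tau-a_j)$, Lemma \ref{lem:cost} gives
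$$
\frac N{1-\eps/2}\leq\sum_j\frac{a_j^2}{(b-a_j)^2}\leq N+C ,
$$
which is impossible for large $N$.

\smallskip
{\it The third part.} Under its assumptions, $\rho\sim_\kappa1$. For $n$ large, Theorem B applies with $B=-\Sigma$, $\Delta=2\rho$ and $\delta=\eps/46$. It gives \eqref{eq:feasible} with $b_j^2=a_j^2+s$, where $s=(1+2\eps)\rho$. Now $d_j\sim_\kappa1$ and $w_j\sim_\kappa1$, while $\alpha$ and $\|G\|$ are bounded in terms of $\eps$ and $\kappa$. Also, $\psi(s)\geq(1+2\eps)^{-2}N\geq(1-4\eps)N$. By Lemma \ref{lem:cost}, if $n\geq c_2(\eps,\kappa)$ then
\begin{equation} \label{eq:defect}
{\cal D}+\alpha\leq5\eps N .
\end{equation}

For any vectors $u,v,v'$ with $|v'|\leq\beta|u|$,
$$
\dist(v',\R u)^2\leq2|v-v'|^2+8\beta\,\Theta(u,v) .
$$
Indeed, if $|v|\geq2|v'|$ then $|v'|\leq|v-v'|$. Otherwise $|v|<2\beta|u|$, and the squared distance from $v$ to $(|v|/|u|)u$ is $2(|v|/|u|)\Theta(u,v)\leq4\beta\,\Theta(u,v)$.

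On $\{Y\in U\}$, apply this with $u=SY$, $v=G^{1/2}Y$, $v'=S'Y$ and $\beta=\max_jd_j$. On the complement, bound the distance by $|S'Y|$. By \eqref{eq:defect},
$$
\E\min_{d\in\R}\sum_jw_j^2a_j^2(d_j-d)^2x_j^2=\E\dist(S'Y,\R SY)^2\leq c(\kappa)\,\eps N .
$$
The minimum is attained at a weighted average of the $d_j$, which has the form $\sqrt{1+s/a^2}-1$ for some $a\in[1/\kappa,1]$. On that interval, the derivative of $a\mapsto\sqrt{1+s/a^2}$ has absolute value $\sim_\kappa1$. Since $w_ja_j\sim_\kappa1$ and $N\leq\kappa n$, the claim follows.
\endproof

\end{document}
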